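# Error Quantiles of Robust Randomized Quasi Monte Carlo Methods: a Short and Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider the computation of $\mu(F)=\int_{[0,1]^d}F$ by a robust aggregation of $n$ independent scrambled nets of $N$ points. Gobet, Lerasle and Métivier bound the $(1-\delta)$-quantile of the error by $(\sigma_N(F)\sqrt N)\,L\sqrt{\log(2/\delta)/(nN)}$. Here $L$ can be close to $\sqrt2$, and $\sigma_N(F)\sqrt N$ tends to $0$, with explicit rates for smooth and for singular integrands. We prove this theorem, together with the estimates on which it rests, by three short arguments. The Cauchy–Schwarz inequality and a first passage argument give an explicit, nearly optimal $L$ without knowledge of the variance. Bessel's inequality, applied to a histogram, bounds the variance of scrambled nets. Minkowski's inequality handles corner singularities without modifying the integrand. These proofs also remove the restriction between $n$ and $\delta$ and an assumption on the joint density of the points.

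**KEYWORDS:** Sub-Gaussian mean estimators; scrambled nets; singular integrands

**MSC2020:** 62G35; 65C05; 11K45

## 1 Introduction

**Context.** Let $F\in L^2([0,1]^d)$ have mean $\mu(F)$ and variance $(\sigma(F))^2$ under the uniform distribution. A Randomized Quasi Monte Carlo (RQMC) method uses points $\mathbf R_1,\dots,\mathbf R_N$ which are uniformly distributed but dependent. Our notation follows [5]:

- $\bar\mu_N(F):=N^{-1}\sum_{j=1}^NF(\mathbf R_j)$ is the RQMC estimate, and $(\sigma_N(F))^2$ is its variance;
- $\bar\mu_N^{(1)}(F),\dots,\bar\mu_N^{(n)}(F)$ are independent copies, obtained with a budget of $B=nN$ evaluations;
- the error quantile of an estimator $\hat\mu$ is
$$e(\hat\mu,\delta,F):=\inf\{\varepsilon>0:\mathbb P(|\hat\mu(F)-\mu(F)|>\varepsilon)\le\delta\}.$$

The main theorem of Gobet, Lerasle and Métivier [5, Theorem 5.1] states that, for scrambled nets, a sub-Gaussian aggregation $\hat\mu_{B,\delta}$ of the $n$ copies satisfies
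$$e(\hat\mu_{B,\delta},\delta,F)\le(\sigma_N(F)\sqrt N)\,L_{\delta,n}\sqrt{\frac{\log(2/\delta)}B}.\tag{1.1}$$
It comes with three estimates of the factor $\sigma_N(F)\sqrt N$, for square integrable, smooth and singular $F$ [5, Theorems 4.1, 4.2 and 4.4]. The constant announced in [5, Eq. (1.6)] is $L_{\delta,n}\approx\sqrt2$. Our aim is a short proof of all these assertions.

**Existing proofs.** On the statistical side, the median-of-means has a very short analysis [3], but its constant is far from $\sqrt2$. Catoni [1] reaches $\sqrt2$ when the variance is known, and van Parys and Zwart [18] obtain the exact deviation exponent in that setting. For an unknown variance, Lee and Valiant [9] obtain $\sqrt2+o(1)$ through mathematical programming and duality, with a non-explicit $o(1)$. Rubtsov [16] gives explicit constants for tabulated $(n,\delta)$ by a computer-assisted proof.

For scrambled nets, Owen [12] expands the variance in Haar functions and computes the coefficients, called gain coefficients, as alternating sums of pair counts. He bounds these sums in [13] and treats smooth integrands in [15]. Sharper constants are known for digital nets, through Walsh functions and dual nets; see [6] and its references.

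For singular integrands, [5] follows Sobol' [17] and Owen [14]. The function is replaced near the singularity by an extension of finite variation, and the resulting error terms are balanced. This proof needs a bounded joint density for pairs of points, which [5] checks for $(0,m,d)$-nets. He, Zheng and Wang [7] remove that assumption for scrambled nets, by a proof which they describe as lengthy. Liu [11] obtains the rate by estimating Fourier and Walsh coefficients.

**Our contributions.** We give a short argument for each of the three parts.

1. Theorem 3.3 gives an estimator with error at most $\sigma_X\sqrt{(2/\delta)^{2/n}-1}$, for every $n$ and $\delta$. This is the known-variance bound of [18]. To our knowledge, it had not been obtained with an unknown variance. The proof has no pilot estimate, no discretization of scales and no numerical verification.
2. Proposition 4.1 bounds the gain coefficients without computing them. It applies to every net, digital or not.
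3. Theorem 4.3 treats singularities with no extension, no cut-off and no joint density. It applies to every RQMC point set of low discrepancy.

The proofs use only textbook analysis and probability. Where we use an earlier result or idea, we credit it and include its proof.

**Outline.** Section 2 isolates what has to be proved. Section 3 constructs the estimator and Section 4 bounds the variance. Section 5 assembles the main theorem. Appendix A proves the bound for singular integrands, and Appendix B checks its hypothesis for nets.

## 2 Where does the difficulty of the theorem lie?

**Definition 2.1.** Let $\delta\in(0,1)$. An estimator $\hat\mu_n=\hat\mu_n(X_1,\dots,X_n)$ is *$\delta$-sub-Gaussian with constant $L$* if every i.i.d. sample with mean $\mu_X$ and finite variance $\sigma_X^2$ satisfies
$$\mathbb P\Big(|\hat\mu_n-\mu_X|>L\sigma_X\sqrt{\log(2/\delta)/n}\Big)\le\delta.$$

Take $X_i=\bar\mu_N^{(i)}(F)$. These variables are i.i.d., with mean $\mu(F)$ and standard deviation $\sigma_N(F)$. Since $1/n=N/B$, Definition 2.1 becomes Eq. (1.1).

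This substitution is the one made in [5], and there is nothing in it to simplify. The work lies in proving that such an estimator exists with $L$ close to $\sqrt2$, although $\sigma_N(F)$ is unknown, and that $\sigma_N(F)\sqrt N$ is small. We now prove both facts.

## 3 A nearly optimal Robust Mean estimator

### 3.1 A maximal inequality

The next inequality was conjectured by Wang and Zhao [19] and Gaffke [4], and proved by Ming, Ramdas, Shen, Wang and Waudby-Smith [21]. They apply a first passage argument to elementary symmetric polynomials. We apply that argument directly to the parameter $\lambda$.

**Lemma 3.1.** *Let $W_1,\dots,W_n$ be independent nonnegative variables with mean $1$, and set $M(\lambda):=\prod_{i=1}^n(1-\lambda+\lambda W_i)$. Then, for $K>1$,*
$$\mathbb P\Big(\max_{0\le\lambda\le1}M(\lambda)\ge K\Big)\le\frac1K.$$

*Proof.* Let $T$ be the first $\lambda\in[0,1]$ with $M(\lambda)=K$, and $T=1$ if there is none. Let $I(\lambda)$ be the indicator of $\{\max_{[0,\lambda]}M<K\}$, and let $M_i(\lambda)\ge0$ be the product $M(\lambda)$ without its $i$-th factor. Integrating $M'$ gives
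$$M(T)=1+\sum_{i=1}^n\int_0^1(W_i-1)\,M_i(\lambda)\,I(\lambda)\,d\lambda.$$
The integrands are dominated by the integrable variable $\prod_j(1+W_j)$.

The indicator $I(\lambda)$ is a nonincreasing function of $W_i$. Hence $(W_i-1)I(\lambda)\le(W_i-1)I_i(\lambda)$, where $I_i$ is computed with $W_i$ replaced by $1$. Since $M_i(\lambda)I_i(\lambda)$ is independent of $W_i$, every integrand has nonpositive mean. Thus $\mathbb E(M(T))\le1$, and Markov's inequality applied to $M(T)\ge0$ concludes. $\square$

### 3.2 The estimator

Given data $X_1,\dots,X_n$, a center $a\in\mathbb R$ and a scale $s>0$, set
$$G(a,s):=\max_{0\le\lambda\le1}\ \prod_{i=1}^n\Big(1-\lambda+\lambda\frac{(X_i-a)^2}{s^2}\Big).$$
By Lemma 3.1, this statistic is unlikely to be large when $s^2=\mathbb E((X_1-a)^2)$.

**Definition 3.1.** Let $\kappa:=(2/\delta)^{1/n}>1$. A pair $(a,s)$ is *accepted* if $G(a,s)<\kappa^n$. The estimator is
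$$\hat\mu_n:=\inf\{a+\kappa s:\ (a,s)\text{ is accepted}\}.\tag{3.1}$$

Accepted pairs exist, since $G(a,s)=1$ for large $s$. As $G$ is continuous, the infimum can be restricted to rational pairs, so $\hat\mu_n$ is measurable. It depends only on the data and on $\delta$.

The next lemma shows that $\hat\mu_n$ belongs to all the accepted intervals $[a-\kappa s,a+\kappa s]$. Intersecting intervals over unknown scales is an idea of Lepski [10], also used in [1, 3]. Pairs of quadratic factors whose product is bounded below appear, at a fixed scale, in [1, 18]. Here the free parameter $\lambda$ lets us compare two different scales.

**Lemma 3.2.** *Whatever the data, $|\hat\mu_n-a|\le\kappa s$ for every accepted pair $(a,s)$.*

*Proof.* Let $(a',s')$ also be accepted. Put $\lambda=s/(s+s')$, $y_i=(X_i-a)/s$ and $z_i=(a'-X_i)/s'$. By the Cauchy–Schwarz inequality,
$$\big(\lambda y_i^2+(1-\lambda)\big)\big(\lambda+(1-\lambda)z_i^2\big)\ge\big(\lambda y_i+(1-\lambda)z_i\big)^2=\Big(\frac{a'-a}{s+s'}\Big)^2.$$
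The product over $i$ of the left-hand sides is at most $G(a,s)G(a',s')<\kappa^{2n}$. Therefore $|a'-a|<\kappa(s+s')$, and so $a'+\kappa s'>a-\kappa s$. Taking the infimum over $(a',s')$ gives $\hat\mu_n\ge a-\kappa s$. The bound $\hat\mu_n\le a+\kappa s$ holds by definition. $\square$

**Theorem 3.3.** *Let $n\ge1$ and $\delta\in(0,1)$. Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu_X$ and finite variance $\sigma_X^2$. With probability at least $1-\delta$,*
$$|\hat\mu_n-\mu_X|\le\sigma_X\sqrt{(2/\delta)^{2/n}-1}.$$
*Equivalently, $\hat\mu_n$ is $\delta$-sub-Gaussian with constant*
$$L_{\delta,n}=\sqrt{2\,\frac{e^\theta-1}{\theta}},\qquad\theta:=\frac{2\log(2/\delta)}n.\tag{3.2}$$

*Proof.* If $\sigma_X=0$, then almost surely all pairs $(\mu_X,s)$ are accepted, and $\hat\mu_n=\mu_X$ by Lemma 3.2. Otherwise, set
$$c=\sqrt{\kappa^2-1},\qquad a_\pm=\mu_X\pm\sigma_X/c,\qquad s=\kappa\sigma_X/c.$$
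Then $\mathbb E((X_i-a_\pm)^2)=\sigma_X^2(1+c^{-2})=s^2$. By Lemma 3.1 with $K=2/\delta$, both pairs $(a_\pm,s)$ are accepted with probability at least $1-\delta$. On this event, Lemma 3.2 gives
$$\mu_X-c\sigma_X=a_+-\kappa s\ \le\ \hat\mu_n\ \le\ a_-+\kappa s=\mu_X+c\sigma_X.\qquad\square$$

### 3.3 Discussion

Comparing power series gives $1\le(e^\theta-1)/\theta\le(1-\theta/2)^{-1}$ for $0<\theta<2$. Hence, for $n>\log(2/\delta)$,
$$\sqrt2\le L_{\delta,n}\le\sqrt2\,\Big(1-\frac{\log(2/\delta)}n\Big)^{-1/2}.\tag{3.3}$$
Catoni's constant [5, Eq. (3.8)] is the right-hand side with $2\log(2/\delta)$ in place of $\log(2/\delta)$, so it is larger. When $\delta\to0$ and $\log(1/\delta)/n\to0$, we recover the accuracy $(1+o(1))\sigma_X\sqrt{2\log(1/\delta)/n}$ of [9]. For $n=56$ and $\delta=0.1\%$, as in the experiments of [5], Eq. (3.2) gives $L_{\delta,n}\simeq1.52$.

## 4 Variance of Randomized Quasi Monte Carlo methods

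### 4.1 Nets and Nested Uniform Scrambling

Fix an integer base $b\ge2$. For $\boldsymbol\ell\in\{0,1,\dots\}^d$, write $|\boldsymbol\ell|=\sum_k\ell_k$. An *elementary interval of shape $\boldsymbol\ell$* is a box $\prod_k[c_kb^{-\ell_k},(c_k+1)b^{-\ell_k})\subseteq[0,1)^d$ with integer $c_k$. For integers $0\le t\le m$, a *$(t,m,d)$-net* is a family of $N=b^m$ points of $[0,1)^d$ with exactly $b^t$ points in each elementary interval of volume $b^{t-m}$. In asymptotic statements, $b,t,d$ and $F$ are fixed and $m\to\infty$.

Nested uniform scrambling draws an independent uniform permutation $\pi_{k,w}$ of $\{0,\dots,b-1\}$ for each coordinate $k$ and each finite word $w$ of digits. In coordinate $k$ of each point, a digit $\xi$ preceded by the original digits $w$ is replaced by $\pi_{k,w}(\xi)$. Three properties follow from this definition.

- **(S1)** Each scrambled point is uniform, because its digits are independent and uniform.
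- **(S2)** A scrambled net is almost surely a net, because the words of each length are permuted in each coordinate.
- **(S3)** Distinct coordinates are scrambled independently. Suppose that two points share exactly $r$ leading digits in some coordinate, and let $Y,Y'$ be the scrambled values of this coordinate. Given $Y$, the number $Y'$ has the same first $r$ digits, then a uniformly chosen different digit, then independent uniform digits.

### 4.2 Variance of scrambled nets

**A general bound.** Let $P_r$ be the operator on $L^2([0,1))$ which averages over the elementary intervals of length $b^{-r}$, and let $P_{-1}=0$. The Haar projections
$$Q_{\boldsymbol\ell}:=\bigotimes_{k=1}^d(P_{\ell_k}-P_{\ell_k-1})$$
decompose $L^2([0,1)^d)$ into the orthogonal sum of their ranges $H_{\boldsymbol\ell}$. Functions in $H_{\boldsymbol\ell}$ are constant on the elementary intervals of shape $\boldsymbol\ell$. The rank of $P_r-P_{r-1}$ is $b^r-b^{r-1}$ for $r\ge1$ and $1$ for $r=0$, so
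$$\dim H_{\boldsymbol\ell}\ge(1-1/b)^d\,b^{|\boldsymbol\ell|}.\tag{4.1}$$

**Proposition 4.1.** *For a scrambled $(t,m,d)$-net and $F\in L^2$,*
$$N(\sigma_N(F))^2\le\Gamma\sum_{|\boldsymbol\ell|>m-t}\|Q_{\boldsymbol\ell}F\|_2^2,\qquad\Gamma:=b^t\Big(\frac b{b-1}\Big)^d.\tag{4.2}$$

*Proof.* In (S3) we have $\mathbb E(g(Y')\mid Y)=T_rg(Y)$, where $T_r=(bP_r-P_{r+1})/(b-1)$, and $T_\infty$ is the identity. By independence of the coordinates, each $\mathbb E(F(\mathbf R_j)F(\mathbf R_{j'}))$ therefore has the form $\langle F,(T_{r_1}\otimes\dots\otimes T_{r_d})F\rangle$. Every $P_r$ acts as $0$ or $1$ on each one-dimensional Haar space, so these tensor products act as scalars on each $H_{\boldsymbol\ell}$. Summing over $j,j'$ gives Owen's expansion [12]:
$$\mathbb E\big(\bar\mu_N(F)^2\big)=\sum_{\boldsymbol\ell}\tau_{\boldsymbol\ell}\,\|Q_{\boldsymbol\ell}F\|_2^2,\tag{4.3}$$
with numbers $\tau_{\boldsymbol\ell}$ that do not depend on $F$. Taking $F=1$ shows that $\tau_{\mathbf 0}=1$. Since $Q_{\mathbf 0}F=\mu(F)$, the variance is the sum over $\boldsymbol\ell\ne\mathbf 0$.

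To bound $\tau_{\boldsymbol\ell}$, let $\nu$ be the histogram density of the scrambled points. On each elementary interval of shape $\boldsymbol\ell$, it equals $b^{|\boldsymbol\ell|}/N$ times the number of points there. For $h\in H_{\boldsymbol\ell}$ we have $\bar\mu_N(h)=\langle\nu,h\rangle$. Summing Eq. (4.3) over an orthonormal basis of $H_{\boldsymbol\ell}$ yields
$$\tau_{\boldsymbol\ell}\dim H_{\boldsymbol\ell}=\mathbb E\big(\|Q_{\boldsymbol\ell}\nu\|_2^2\big).$$
If $0<|\boldsymbol\ell|\le m-t$, then $\nu\equiv1$ by (S2), so $\tau_{\boldsymbol\ell}=0$. If $|\boldsymbol\ell|>m-t$, each interval of shape $\boldsymbol\ell$ holds at most $b^t$ points. Since $\nu$ is a probability density,
$$\|Q_{\boldsymbol\ell}\nu\|_2^2\le\|\nu\|_2^2\le\|\nu\|_\infty\le b^{|\boldsymbol\ell|+t}/N.$$
By Eq. (4.1), $\tau_{\boldsymbol\ell}\le\Gamma/N$. $\square$

**Square integrable and smooth integrands.** For $u\subseteq\{1,\dots,d\}$, let $\partial_uF$ be the derivative of $F$ taken once in each variable $x_k$, $k\in u$. We call $F$ *smooth* if every $\partial_uF$ is continuous on $[0,1]^d$. The following results are Owen's [13, 15], with $b+1$ improved to $b$ in the numerator of the constant.

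**Theorem 4.2.** *For scrambled $(t,m,d)$-nets and $F\in L^2$,*
$$N(\sigma_N(F))^2\le\Gamma(\sigma(F))^2\qquad\text{and}\qquad N(\sigma_N(F))^2\to0.$$
*If $F$ is smooth, then $(\sigma_N(F))^2=\mathcal O\big(N^{-3}(\log N)^{d-1}\big)$.*

*Proof.* The sum in Eq. (4.2) is a tail of the convergent series $\sum_{\boldsymbol\ell\ne\mathbf 0}\|Q_{\boldsymbol\ell}F\|_2^2=(\sigma(F))^2$. This proves the first two claims.

For $r\ge1$, the value $(P_r-P_{r-1})g(x)$ is an average of increments $g(y)-g(y')=\int_{y'}^yg'$ with $|y-y'|\le b^{1-r}$. Apply this in each variable of $u=\{k:\ell_k\ge1\}$, and average in the other variables. For smooth $F$, we get $\|Q_{\boldsymbol\ell}F\|_\infty\le b^{d-|\boldsymbol\ell|}\|\partial_uF\|_\infty$. At most $(q+1)^{d-1}$ shapes satisfy $|\boldsymbol\ell|=q$, so Eq. (4.2) gives
$$N(\sigma_N(F))^2=\mathcal O\Big(\sum_{q>m-t}(q+1)^{d-1}b^{-2q}\Big)=\mathcal O(m^{d-1}N^{-2}).\qquad\square$$

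### 4.3 Integrands with corner singularities

For $\mathbf x\in[0,1]^d$, write $v(\mathbf x)=\prod_kx_k$. The local discrepancy and the star discrepancy are
$$\Delta(\mathbf x):=\frac1N\sum_{j=1}^N\mathbb 1_{\mathbf R_j\in[\mathbf 0,\mathbf x)}-v(\mathbf x),\qquad D_N^*:=\sup_{\mathbf x}|\Delta(\mathbf x)|.$$

**Definition 4.1** ([14], [5, Definition 4.4]). The function $F$ has *corner singularities* with exponents $A_1,\dots,A_d\in(0,1)$ if, for some $C<\infty$, all the derivatives $\partial_uF$ exist on $(0,1]^d$ and satisfy
$$|\partial_uF(\mathbf x)|\le C\prod_{k=1}^dx_k^{-A_k-\mathbb 1_{k\in u}}.$$
We write $A:=\max_kA_k$.

**Theorem 4.3.** *Let $F$ satisfy Definition 4.1 with $A<1/2$. Let $\mathbf R_1,\dots,\mathbf R_N$ be uniform points, with any dependence, such that $D_N^*\le D$ almost surely for some constant $D$. Then, for every $\alpha\in(A,1/2]$,*
$$\sigma_N(F)\le2^\alpha C\,D^{1-\alpha}\prod_{k=1}^d\Big(1+\frac1{\alpha-A_k}\Big).\tag{4.4}$$
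*In particular, if one can take $D=\mathcal O(N^{-1+\eta})$ for every $\eta>0$, then $(\sigma_N(F))^2=\mathcal O(N^{-2+2A+\varepsilon})$ for every $\varepsilon>0$.*

The last assertion is [5, Theorem 4.4] without its joint density assumption. The proof is in Appendix A. Scrambled nets satisfy the discrepancy condition for every $t$, by (S2) and Appendix B.

## 5 The error bound for Robust RQMC

**Theorem 5.1.** *Let $F\in L^2([0,1]^d)$, $n\ge1$ and $\delta\in(0,1)$. Take $n$ independent nested uniform scrambles of a $(t,m,d)$-net in base $b$, and set $N=b^m$, $B=nN$ and*
$$\hat\mu_{B,\delta}(F):=\hat\mu_n\big(\bar\mu_N^{(1)}(F),\dots,\bar\mu_N^{(n)}(F)\big).$$

*i) If $\hat\mu_n$ is any $\delta$-sub-Gaussian estimator with constant $L_{\delta,n}$, then*
$$e(\hat\mu_{B,\delta},\delta,F)\le(\sigma_N(F)\sqrt N)\,L_{\delta,n}\sqrt{\frac{\log(2/\delta)}B}.$$

*ii) The estimator (3.1) qualifies for all $n$ and $\delta$, with the constant (3.2). This constant tends to $\sqrt2$ as $\log(2/\delta)/n\to0$.*

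*iii) The factor $\sigma_N(F)\sqrt N$ is at most $b^{t/2}\big(\frac b{b-1}\big)^{d/2}\sigma(F)$, and tends to $0$ as $N\to\infty$. It is $\mathcal O\big(N^{-1}(\log N)^{(d-1)/2}\big)$ if $F$ is smooth. It is $\mathcal O(N^{-1/2+A+\varepsilon})$ for every $\varepsilon>0$ if $F$ has corner singularities with $A<1/2$.*

*Proof.* By (S1), the substitution of Section 2 applies, which proves i). Part ii) is Theorem 3.3 with Eq. (3.3). Part iii) is Theorems 4.2 and 4.3. $\square$

We compare this statement with the original one.

- Parts i) and iii) contain [5, Theorem 5.1] and the three variance estimates to which it refers. Part ii) supplies the constant announced in [5, Eq. (1.6)].
- For fixed $n$ and $\delta$, the error quantile is $o(B^{-1/2})$ for square integrable $F$. It is $\mathcal O(B^{-3/2}(\log B)^{(d-1)/2})$ for smooth $F$, and $\mathcal O(B^{-1+A+\varepsilon})$ for singular $F$. These are the rates given for nested uniform scrambling in [5, Section 5].
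- No restriction links $n$ and $\delta$. This is consistent with the impossibility result of [3], because the constant (3.2) diverges when $\log(2/\delta)/n\to\infty$.

## 6 Conclusion

The error bound of [5] follows from Lemmas 3.1 and 3.2, from a histogram estimate, and from a second moment bound on the local discrepancy. Each argument gives a somewhat stronger statement than the one it replaces.

The estimator (3.1) was chosen for the brevity of its analysis, and we have not studied its computational cost or its numerical behavior. Part i) of Theorem 5.1 applies equally to the sub-Gaussian estimators reviewed in [5], each with its own constant.

## A Proof of the variance bound for singular integrands

We prove Theorem 4.3. As in [5], $\mathbf x_u\!:\!\mathbf 1$ is the point with coordinates $x_k$ for $k\in u$ and $1$ elsewhere.

**An exact error formula.** The derivatives of $F$ are locally bounded on $(0,1]^d$. We may therefore apply $g(y)=g(1)-\int_0^1g'(x)\mathbb 1_{y<x}\,dx$ in each variable in turn. For $\mathbf y\in(0,1)^d$, this gives
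$$F(\mathbf y)=F(\mathbf 1)+\sum_{u\ne\emptyset}(-1)^{|u|}\int_{(0,1]^u}\partial_uF(\mathbf x_u\!:\!\mathbf 1)\,\mathbb 1_{\mathbf y\in[\mathbf 0,\,\mathbf x_u:\mathbf 1)}\,d\mathbf x_u.$$
Average over the points $\mathbf R_j$, which lie in $(0,1)^d$ almost surely, and subtract the integral over $\mathbf y$. Fubini's theorem applies because $|\partial_uF|\,v$, evaluated at $\mathbf x_u\!:\!\mathbf 1$, is at most the integrable function $C\prod_{k\in u}x_k^{-A_k}$. Thus the identity of Hlawka and Zaremba [8, 20] remains valid for the singular function $F$: almost surely,
$$\bar\mu_N(F)-\mu(F)=\sum_{u\ne\emptyset}(-1)^{|u|}\int_{(0,1]^u}\partial_uF(\mathbf x_u\!:\!\mathbf 1)\,\Delta(\mathbf x_u\!:\!\mathbf 1)\,d\mathbf x_u.\tag{A.1}$$

**Second moment of the local discrepancy.** We have $|\Delta(\mathbf x)|\le D$. Also $\mathbb E|\Delta(\mathbf x)|\le2v(\mathbf x)$, because $\Delta(\mathbf x)$ is the difference of two nonnegative terms with mean $v(\mathbf x)$. Since $0<2\alpha\le1$,
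$$\mathbb E\big(\Delta(\mathbf x)^2\big)\le D\min\big(D,2v(\mathbf x)\big)\le D^{2-2\alpha}\big(2v(\mathbf x)\big)^{2\alpha}.\tag{A.2}$$

**End of the proof.** Take the $L^2(\mathbb P)$ norm in Eq. (A.1). Minkowski's integral inequality and Eq. (A.2) give
$$\sigma_N(F)\le2^\alpha C\,D^{1-\alpha}\sum_{u\ne\emptyset}\prod_{k\in u}\int_0^1x^{\alpha-A_k-1}\,dx.$$
The integrals equal $1/(\alpha-A_k)$, and Eq. (4.4) follows. For the last assertion, take $D=\mathcal O(N^{-1+\eta})$ and $\alpha=A+\eta$ with $\eta$ small. Then $D^{2-2\alpha}=\mathcal O(N^{-2+2A+4\eta})$. $\square$

**Remark A.1.** One can instead take the $L^1(\mathbb P)$ norm in Eq. (A.1) and use $\mathbb E|\Delta|\le(\mathbb E D_N^*)^{1-\alpha}(2v)^\alpha$ for $A<\alpha\le1$. This proves Owen's bound on the mean absolute error [14, Theorem 5.7], restated as [5, Theorem 4.3], for all $A<1$.

## B Discrepancy of a net

We recall the classical decomposition argument (see [2] for sharper bounds). It shows that every $(t,m,d)$-net with $m\ge1$ satisfies
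$$D_N^*\le\big((bm)^d+d\big)\,b^t/N.$$

Call the *error* of a set the absolute difference between its proportion of points and its volume. An elementary interval of volume at least $b^{t-m}$ has error $0$. A measurable subset of an elementary interval of volume $b^{t-m}$ has error at most $b^t/N$, since both terms lie in $[0,b^t/N]$. In particular, every elementary interval has error at most $b^t/N$.

Round each $x_k$ down to a multiple $x_k'$ of $b^{-m}$. The digits of $x_k'$ split $[0,x_k')$ into at most $bm$ elementary intervals, so $[\mathbf 0,\mathbf x')$ splits into at most $(bm)^d$ of them. The remainder $[\mathbf 0,\mathbf x)\setminus[\mathbf 0,\mathbf x')$ splits into at most $d$ pieces. Each piece lies in a slab $\{x_k'\le y_k<x_k'+b^{-m}\}$, and hence in an elementary interval of volume $b^{t-m}$. Adding the errors proves the bound. $\square$
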